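# Approximate Matrix Multiplication Beyond the Low-Rank Barrier With Signed Expander Masks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article gives a randomized algorithm that, for real $n\times n$ matrices $A$ and $B$, outputs a matrix $C$ satisfying $\|C-AB\|\le \epsilon n^{-1/2}\|A\|_F\|B\|_F$ in the operator norm with high probability. It takes $O(n^{\epsilon'}(n^2+n^{7/4}/\epsilon))$ steps of exact arithmetic, for any fixed $\epsilon'>0$. This guarantee implies the usual Frobenius bound $\epsilon\|A\|_F\|B\|_F$ and improves its operator-norm consequence by a factor of $\sqrt n$. In $O(n^{2+\epsilon'})$ steps, the normalized operator-norm error is $n^{-3/4}$, against $n^{-1/2}$ for low-rank approximation with the fastest known rectangular multiplication. The Frobenius exponent is matched but not improved, and any exponent beyond $3/4$ would improve it. The same technique gives a fixed relative error in $O(n^{2+\epsilon'})$ steps for stable ranks up to $n^{4/5}$.**

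***Index Terms*— Expander graphs, matrix multiplication, operator norm, randomized algorithms.**

## I. Introduction

A matrix product is often computed in order to be applied to vectors afterward, as when two linear layers of a network are merged or a covariance matrix is formed. The quality of an approximate product is then decided by the direction in which it errs most, that is, by the operator norm of the error.

Most randomized algorithms control the Frobenius norm instead. Eshkiki, Mora, and Xie [1, Th. 1] showed that sampling angles yields, for fixed $\epsilon,\gamma,\epsilon'>0$ and in $O(n^{2+\epsilon'})$ steps, a matrix $C$ with
$$\Pr\big(\|C-AB\|_F\le\epsilon\|A\|_F\|B\|_F\big)\ge 1-\gamma. \tag{1}$$
Sampling and sketching give the same guarantee [2]–[4], and recent bounds on rectangular multiplication [5] extend it to all $\epsilon\ge n^{-1/4}$. However, (1) allows the whole error to lie in one direction. Low-rank approximation does better in this respect, but an output of rank $k$ cannot guarantee a normalized operator-norm error below $1/(k+1)$. Expanding such an output from its factors in almost quadratic time is only known to be possible for $k$ up to about $\sqrt n$.

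This article shows that, in exact arithmetic, $\|C-AB\|_F$ can be replaced in (1) by the larger quantity $\sqrt n\,\|C-AB\|$, still in $O(n^{2+\epsilon'})$ steps and for the whole range $\epsilon\ge n^{-1/4}$. The algorithm first finds a factored approximation of rank about $n^{3/4}$. It then evaluates only some entries of its components and gives them signed weights, which spreads the error over all directions. Section III proves this result, Section IV treats matrices of bounded stable rank, and Section V compares the bounds with earlier ones.

The main symbols are as follows.

1) $A$, $B$, and $C$: Real $n\times n$ matrices, with $C\simeq AB$ written out entry by entry.
2) $\|M\|$ and $\|M\|_{(p)}$: The largest singular value of $M$ and the $p$-norm of its singular values $\sigma_i(M)$. Thus $\|M\|_{(2)}=\|M\|_F$.
3) $\epsilon$: The accuracy, which may depend on $n$.
4) $\epsilon'$ and $\eta$: Small constants added to exponents.
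5) $D$: A constant such that the failure probability is at most $\gamma=n^{-D}$.
6) $r$: The rank parameter. The normalized operator-norm error is about $1/r$.
7) $\omega(a,b,c)$: The exponent for multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix, with $\omega=\omega(1,1,1)$.
8) $\alpha$: The largest $b$ such that $\omega(1,b,1)=2$.

## II. Related Work

### A. Exact and Approximate Matrix Multiplication

Strassen [6] proved $\omega<2.81$, and Coppersmith [7] proved $\alpha>0.172$. Following the recent bound $\omega\le 9/4$ [8], Uznański [5, Cor. 1.2] (see also [9]) proved that, over fields of characteristic zero,
$$\omega(1,\mu,1)\le\begin{cases}2,&0\le\mu\le 1/2,\\ 2+(\mu-1/2)^2/\mu,&\mu\ge 1/2.\end{cases} \tag{2}$$
We use (2) as a black box, and we grant it to the earlier methods in all comparisons.

The algorithms of [1]–[4] reduce the inner dimension to $O(\epsilon^{-2})$. Pagh [10] and Uffenheimer and Weinstein [11] obtain Frobenius errors that scale with $\|AB\|_F$, and [12] studies tradeoffs for algorithms built from convolutions. The algorithm of [11] rotates the product randomly, evaluates some of its entries, and rotates back, so its output need not have low rank. Our output stage follows this outline.

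For the operator norm, Magen and Zouzias [13] and Cohen, Nelson, and Woodruff [14] bounded the sketch size in terms of the stable rank $\|A\|_F^2/\|A\|^2$. By [14], an inner dimension of $O(s/\delta^2)$ gives error $\delta\|A\|\|B\|$ for stable ranks at most $s$. Randomized block iteration [15], [16] applied to $AB$ gives error $O(\sigma_{k+1}(AB))=O(\|A\|_F\|B\|_F/k)$ from $O(\log n)$ products of dimensions $n$, $n$, and $O(k)$. With $k=\sqrt n$, this is to our knowledge the best previous almost-quadratic bound for arbitrary inputs. Faster algorithms exist for numerically sparse inputs [17].

### B. Sparsification and Selected Entries

Achlioptas and McSherry [18] showed that a reweighted random sample of entries approximates a matrix in the operator norm. For incoherent low-rank or bounded matrices, the sample can be the edge set of an expander [19], [20]. In our setting the sampled entries still have to be computed. Alman and Vassilevska Williams [21] compute arbitrary selected entries of thin products in subquadratic time. Alman, Nogler, and Vassilevska Williams [22] reach inner dimension $n^{0.5012}$ by exploiting the zero slope of (2) at $1/2$. We rely on that slope as well, but we need inner dimensions up to $n^{3/4}$ and are free to choose the entries.

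Several of our tools are standard. These are random Cayley graphs [23], the Boolean sum $I-\prod_i(I-P_i)$ of blending interpolation [24], randomized Hadamard sketches [14], [25], [26], ridge sketches [27], and two-sided low-rank sketches [4]. The contribution lies in the signed masks of Lemma 3, their tuning against (2) in Lemma 8, and the layered reduction of Lemma 7.

## III. Masked Evaluation of Matrix Products

This section constructs the algorithm and analyzes its complexity. Its principle is that the singular values of $AB$ near position $\rho$ are at most $\|A\|_F\|B\|_F/\rho$. To reach a normalized error of $1/r$, that part of the product is needed only to relative accuracy $\rho/r$. The parts that are expensive to expand exactly are therefore the ones that tolerate the most error.

A step is an exact arithmetic operation, square root, or comparison on reals, an operation on indices, or the drawing of a uniform integer from a range of size at most $n$. The main theorem is the following.

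*Theorem 1:* Fix $\epsilon'>0$ and $D\ge1$. Given $A,B\in\mathbb R^{n\times n}$ and $\epsilon>0$, a matrix $C$ can be computed in
$$O\big(n^{\epsilon'}(n^2+n^{7/4}/\epsilon)\big)$$
steps in the worst case, such that
$$\Pr\big(\sqrt n\,\|C-AB\|\le\epsilon\|A\|_F\|B\|_F\big)\ge1-n^{-D}. \tag{3}$$
In particular, an operator-norm error of $n^{-3/4}\|A\|_F\|B\|_F$ is reached in $O(n^{2+\epsilon'})$ steps.

Since $\|M\|_F\le\sqrt n\|M\|$, (3) implies (1). In the proof, we pad $n$ to a power of two and assume that it exceeds a suitable constant, as smaller products can be computed exactly. Set
$$\eta=\min\{\epsilon'/3,\,1/16\},\qquad L=(D+6)\ln n,\qquad \ell=\lceil144L^2\rceil.$$
We write $x\lesssim y$ if $x\le c(\log n)^c y$ for a constant $c$ depending only on $D$ and $\eta$.

Every random object is drawn afresh. Each elementary probabilistic estimate below fails with probability at most $n^{-D-2}$, conditionally on the earlier draws. A run relies on $O(n\log n)$ such estimates, so all of them hold with probability at least $1-n^{-D}$. We write "w.h.p." for conclusions that follow from these estimates.

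### A. Sampling Principles

A *random rotation* is a matrix $U=\Pi\Phi\Lambda$, where $\Pi$ is a uniform permutation matrix, $\Phi$ is the orthogonal Walsh–Hadamard matrix, and $\Lambda$ is diagonal with independent uniform signs. Applying $U$ or $U^\top$ to a vector takes $O(n\log n)$ steps. A *sketch of size* $c<n$ consists of $c$ fixed rows of $U$, multiplied by $\sqrt{n/c}$. A sketch of size $c\ge n$ is the identity.

The first lemma is a form of the stable-rank guarantee of [14], with weaker logarithmic factors.

*Lemma 2:* Let $d\ge1$, $0<\delta\le1$, and $z_1,z_2>0$. For $i=1,2$, let $Z_i$ be a fixed matrix with $n$ rows and at most $n$ columns such that $\|Z_i\|\le z_i$ and $\|Z_i\|_F^2\le dz_i^2$. If $S$ is a sketch of size $c\ge\ell d/\delta^2$, then with probability at least $1-n^{-D-2}$,
$$\|Z_1^\top(S^\top S-I)Z_2\|\le\delta z_1z_2/2. \tag{4}$$

*Proof:* Assume $c<n$, and put $Z=[Z_1/z_1,\ Z_2/z_2]/\sqrt2$. Then $\|Z\|\le1$ and $\|Z\|_F^2\le d$. By taking an off-diagonal block, it suffices to prove $\|Z^\top(S^\top S-I)Z\|\le\delta/4$.

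By Hoeffding's inequality, a squared entry of $\Phi\Lambda Z$ exceeds $2L/n$ times the squared norm of its column with probability at most $2e^{-L}$. Except with probability $4n^2e^{-L}$, all rows $u_i^\top$ of $\Phi\Lambda Z$ therefore satisfy $\|u_i\|^2\le2Ld/n$. Fix such a $\Lambda$. The matrices
$$G_i=u_iu_i^\top+(I-Z^\top Z)/n$$
are positive semidefinite, sum to $I$, and have norm at most $b=3Ld/n$. For the uniform $c$-subset $\mathcal I$ selected by $\Pi$,
$$Z^\top(S^\top S-I)Z=\frac nc\sum_{i\in\mathcal I}G_i-I.$$
For matrices $G_i$ of order $k$ with these three properties, the matrix Chernoff bound without replacement [26, Th. 2.2] states that the right side has norm above $\xi\in(0,1)$ with probability at most $2k\exp(-\xi^2c/(3nb))$. With $k\le2n$ and $\xi=\delta/4$, this is at most $4ne^{-L}$. The two failure probabilities sum to at most $n^{-D-2}$. □

We now define the masks. Let $N$ be a power of two, and let $\Gamma$ be the group $\mathbb F_2^{\log_2N}$. Draw $g_1,\dots,g_f$ independently and uniformly from $\Gamma$, and set
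$$W_{uv}=\frac N{f^2}\,\#\{(j,j'):\ g_j+g_{j'}=u+v\},\qquad u,v\in\Gamma. \tag{5}$$
With $J$ the $N\times N$ all-ones matrix, define
$$E=(J-W)^{\otimes h},\qquad\text{that is,}\quad E_{xy}=\prod_{i=1}^h(1-W_{x_iy_i})\quad\text{for }x,y\in\Gamma^h. \tag{6}$$
The mask has entries $1-E_{xy}$. For $h=1$ it is the square of a weighted expander, and for $h>1$ it may have negative entries. The next lemma shows that the errors of the $h$ factors multiply, whereas their costs add.

---
**Algorithm 1** Masked Expansion of a Factored Matrix

**Input:** $X\in\mathbb R^{n\times m}$, $Y\in\mathbb R^{m\times n}$, and parameters $h,N,f$.
**Output:** A matrix $C\simeq XY$.

1. Draw random rotations $U_1,U_2$, and form $X'=U_1X$ and $Y'=YU_2^\top$.
2. Cut $X'$ into $N^h$ equal row blocks $X'_x$ and $Y'$ into $N^h$ equal column blocks $Y'_y$, indexed by $\Gamma^h$.
3. Draw $g_1,\dots,g_f$, and form $W$ and $E$ by (5) and (6).
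4. For each $i\le h$ and $v\in\Gamma$, let $\mathcal I_{i,v}=\{x:\ x_i\in v+\{g_1,\dots,g_f\}\}$. Compute all $X'_xY'_y$ with $x,y\in\mathcal I_{i,v}$ as one rectangular product.
5. Set $C'_{xy}=(1-E_{xy})X'_xY'_y$ for the computed blocks, and $C'_{xy}=0$ for the others.
6. Return $C=U_1^\top C'U_2$.
---

*Lemma 3:* Let $h\ge1$ be an integer bounded by a constant, let $1\le f\le n$, and suppose that $N^h\le n/(\ell m)$. Then Algorithm 1 satisfies, w.h.p.,
$$\|C-XY\|\le\tfrac32(\ell/f)^h\,\|X\|\|Y\|. \tag{7}$$
It uses $hN$ products with inner dimension $m$ and outer dimensions at most $fn/N$, and $O(n^2\log n)$ further steps.

*Proof:* If $1-E_{xy}\ne0$, then $W_{x_iy_i}\ne0$ for some $i$. Hence $x_i+g_j=y_i+g_{j'}$ for some $j,j'$. Calling this element $v$, we have $x,y\in\mathcal I_{i,v}$. Step 4 thus computes every block of nonzero weight, and $C'_{xy}=(1-E_{xy})X'_xY'_y$ holds for all $x,y$. Each $\mathcal I_{i,v}$ contains at most a fraction $f/N$ of the indices, which gives the stated cost.

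For the error, compare blocks to obtain
$$X'Y'-C'=\operatorname{diag}(X'_x)\,(E\otimes I_m)\,\operatorname{diag}(Y'_y). \tag{8}$$
If $N=1$, then $E=0$ and we are done. Otherwise, each $N^{h/2}X'_x$ equals $SX$ for a sketch $S$ of size $n/N^h\ge\ell m$. Lemma 2 with $d=m$ and $\delta=1$, applied to every block of $X'$ and of $Y'$, gives
$$\|X'_x\|^2\le\tfrac32N^{-h}\|X\|^2,\qquad \|Y'_y\|^2\le\tfrac32N^{-h}\|Y\|^2.$$

The characters $\chi$ of $\Gamma$ diagonalize both $W$ and $J$. The eigenvalue of $W$ at $\chi$ is $N(f^{-1}\sum_j\chi(g_j))^2$. At the trivial character, both matrices have eigenvalue $N$. At every other character, $J$ has eigenvalue zero and the $\chi(g_j)$ are independent uniform signs. Hoeffding's inequality gives $\|J-W\|\le2LN/f\le\ell N/f$, except with probability $2Ne^{-L}$. Therefore $\|E\|\le(\ell N/f)^h$, and (7) follows from (8). □

### B. Basic Algorithm

It remains to write $AB$ as a short sum of factored matrices to which Algorithm 1 can be applied. Let $r$ be a power of two, and define the budget $T$ by
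$$n^{3/4}\le r\le n/(6\ell^2),\qquad T=n^{5/4+2\eta}\,r. \tag{9}$$
The index $\rho$ always ranges over $1,2,4,\dots,r$. A matrix is *thin* if it is stored as the product of an $n\times m$ and an $m\times n$ matrix, with *width* $m\le6\ell r$.

We first record which operations fit the budget. The function $\omega(a,b,c)$ is symmetric, homogeneous, convex, and nondecreasing [28]. By (2), its values at $(1,\frac12,1)$, $(1,1,\frac12)$, and $(1,1,1)$ are at most $2$, $2$, and $9/4$. Convexity on the triangle with these vertices, together with monotonicity, gives
$$\omega(1,a,b)\le\max\{2,\ 5/4+(a+b)/2\},\qquad a,b\in[0,1]. \tag{10}$$
The constant in the cost $O(n^{\omega(a,b,c)+\eta})$ can be taken uniform on $[0,1]^3$. Indeed, raising an argument by $x$ raises $\omega$ by at most $x$, so the arguments can be rounded up to a finite grid.

By (10), *a product whose dimensions are at most $n$ costs $\lesssim T$ whenever two of its dimensions have product $\lesssim r^2$*. Inverting a positive definite matrix of order $\lesssim r$ by block recursion [6] costs $\lesssim r^{9/4+\eta}\le T$. Applying a sketch to $n$ vectors also costs $\lesssim T$.

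The next lemma removes the singular values above a threshold.

*Lemma 4:* Let $M\in\mathbb R^{n\times n}$ and $t>0$, and let $d$ be a positive integer with $d\ge\sum_i\sigma_i(M)^2/(\sigma_i(M)^2+t^2)$. For a sketch $S$ of size $\ell d$, put
$$Y=SM,\qquad K=YY^\top+t^2I,\qquad X=MY^\top K^{-1}.$$
Then $M-XY=MQ$ for a matrix $Q$ with $\|Q\|\le1$. Moreover, w.h.p.,
$$\|X\|\le\sqrt2,\qquad\|MQ\|\le\sqrt2\,t,\qquad\|Y\|^2\le\tfrac32\|M\|^2+\tfrac12t^2. \tag{11}$$

*Proof:* Let $G=M^\top M+t^2I$ and $\hat G=Y^\top Y+t^2I$. Since $Y^\top K^{-1}=\hat G^{-1}Y^\top$, the identity holds with $Q=t^2\hat G^{-1}$.

The matrix $MG^{-1/2}$ has norm at most $1$ and squared Frobenius norm at most $d$. Lemma 2 with $\delta=1$ therefore gives $\frac12G\preceq\hat G\preceq\frac32G$. The upper inequality gives the bound on $Y$, and the lower one gives $\|M\hat G^{-1/2}\|\le\sqrt2$. Finally,
$$X=(M\hat G^{-1/2})(\hat G^{-1/2}Y^\top),\qquad MQ=(M\hat G^{-1/2})(t^2\hat G^{-1/2}),$$
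where the second factors have norms at most $1$ and $t$, respectively. □

Repeating this step splits a thin matrix into layers of increasing width and decreasing norm.

*Lemma 5:* Let $p\in\{1,2\}$. Given a thin matrix $M$ and a positive number $\nu\ge\|M\|_{(p)}$, one can compute in $\lesssim T$ steps factors $X_\rho,Y_\rho$ of width $\ell\rho$ such that $M'=M-\sum_\rho X_\rho Y_\rho$ satisfies, w.h.p.,
$$\|X_\rho\|\le\sqrt2,\quad\|Y_\rho\|\le4\nu\rho^{-1/p},\quad\|M'\|\le\sqrt2\,\nu r^{-1/p},\quad\|M'\|_{(p)}\le\nu. \tag{12}$$

*Proof:* For $\rho=1,2,4,\dots,r$ in turn, apply Lemma 4 to the current matrix $M$ with $t=\nu\rho^{-1/p}$ and $d=\rho$. Record the factors as $X_\rho,Y_\rho$, and replace $M$ by $MQ$.

Since $\|Q\|\le1$, the bound $\|M\|_{(p)}\le\nu$ is maintained. The choice $d=\rho$ is then valid because $\sigma^2/(\sigma^2+t^2)\le(\sigma/t)^p$. Before the first round, $\|M\|\le\nu=t$. Before a later round, $\|M\|\le\sqrt2\,\nu(\rho/2)^{-1/p}\le2\sqrt2\,t$. Thus (11) gives (12).

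If $M=M_1M_2$, a round computes
$$Y=(SM_1)M_2,\qquad P=(M_2Y^\top)K^{-1},\qquad X=M_1P,$$
and stores the next matrix as $M_1(M_2-PY)$. Its width does not grow, and every product has two dimensions $\lesssim r$. □

For a dense input, the product $MY^\top$ in Lemma 4 has dimensions $n$, $n$, and $\ell d$, which may exceed the budget. A second sketch avoids it.

*Lemma 6:* Given $A$ with $\|A\|_F\le1$, one can compute in $\lesssim T$ steps factors $X_\rho,Y_\rho$ of width $\ell\rho$ such that $A'=A-\sum_\rho X_\rho Y_\rho$ satisfies, w.h.p.,
$$\|X_\rho\|\le\sqrt2,\quad\|Y_\rho\|\lesssim\rho^{-1/2},\quad\|A'\|\lesssim r^{-1/2},\quad\|A'\|_F\lesssim1. \tag{13}$$

*Proof:* Take $X,Y,K$ from Lemma 4 with $M=A$, $t=r^{-1/2}$, and $d=r$, but compute only $Y$. The residual $R=A-XY$ has $\|R\|\le\sqrt2\,t$ and $\|R\|_F\le1$. Draw a sketch $\tilde S$ of size $\ell^2r$, and compute
$$\hat K=(Y\tilde S^\top)(Y\tilde S^\top)^\top+t^2I,\qquad\hat X=(A\tilde S^\top)(Y\tilde S^\top)^\top\hat K^{-1}.$$
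These operations fit the budget.

Put $\Delta=\tilde S^\top\tilde S-I$ and $V=Y^\top K^{-1/2}$. Then $\|V\|\le1$ and $\|V\|_F^2\le\ell r$. Lemma 2 with $d=\ell r$ and $\delta=1$ gives
$$\|V^\top\Delta V\|\le1/2,\qquad\|R\Delta V\|\le t/\sqrt2.$$
From $\hat X\hat K=XK+A\Delta Y^\top$ and $\hat K=K+Y\Delta Y^\top$, we obtain $(\hat X-X)\hat K=R\Delta Y^\top$. Consequently,
$$(\hat X-X)Y=R\Delta V\,(I+V^\top\Delta V)^{-1}V^\top.$$
This matrix has norm at most $\sqrt2\,t$ and rank at most $\ell r$. Hence
$$\|A-\hat XY\|\le2\sqrt2\,r^{-1/2},\qquad\|A-\hat XY\|_F\le1+\sqrt{2\ell}.$$
Apply Lemma 5 to the thin matrix $\hat XY$ with $p=2$ and $\nu=2+\sqrt{2\ell}$. Adding the two residuals gives (13). □

*Lemma 7:* Given $A,B$ with $\|A\|_F,\|B\|_F\le1$, one can compute in $\lesssim T$ steps a thin matrix $H$ such that, w.h.p.,
$$\|H-AB\|\lesssim1/r,\qquad\|H\|_{(1)}\lesssim1. \tag{14}$$

*Proof:* Apply Lemma 6 to $A$ and to $B^\top$. This gives $A=A_0+A'$ and $B=B_0+B'$, where $A_0=\sum_\rho X_\rho Y_\rho$ and $B_0$ are thin of width at most $2\ell r$. The residuals $A'$ and $B'$ are never formed. We have
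$$AB=A_0B_0+A_0B'+A'B_0+A'B'.$$
The last term has norm $\lesssim1/r$ and is dropped. The first is obtained exactly in thin form by multiplying its last three factors.

For the second term, draw sketches $S_\rho$ of size $\ell r^2/\rho$, and replace $A_0B'$ by
$$\sum_\rho X_\rho\,\big(Y_\rho S_\rho^\top S_\rho B'\big). \tag{15}$$
Apply Lemma 2 to $Y_\rho^\top$ and $B'$ with $d=r$ and $\delta=\sqrt{\rho/r}$. Both matrices have Frobenius norm $\lesssim1$ by (13), so we may take $z_1\lesssim\rho^{-1/2}$ and $z_2\lesssim r^{-1/2}$. Each summand of (15) thus has error
$$\lesssim\sqrt{\rho/r}\cdot\rho^{-1/2}r^{-1/2}=1/r.$$
Its right factor is computed as
$$(Y_\rho S_\rho^\top)(S_\rho B)-(Y_\rho S_\rho^\top S_\rho)B_0.$$
The first product has dimensions $\ell\rho$, $\min\{n,\ell r^2/\rho\}$, and $n$. The first two of these have product at most $\ell^2r^2$, so it fits the budget. The second product fits because $B_0$ is thin. The term $A'B_0$ is treated in the same way after transposition.

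Let $H$ be the sum of the three thin matrices obtained. Its width is at most $6\ell r$, and $\|H-AB\|\lesssim1/r$. Since $\sigma_i(H)\le\sigma_i(AB)+\|H-AB\|$ and $\|AB\|_{(1)}\le\|A\|_F\|B\|_F\le1$, we conclude that
$$\|H\|_{(1)}\le1+6\ell r\,\|H-AB\|\lesssim1.\qquad\square$$

Algorithm 2 assembles these steps.

---
**Algorithm 2** Approximate Multiplication in the Operator Norm

**Input:** $A,B$ with $\|A\|_F=\|B\|_F=1$, and $r$ as in (9).
**Output:** A matrix $C$ with $\|C-AB\|\lesssim1/r$ w.h.p.

1. Compute the thin matrix $H$ of Lemma 7.
2. Split $H$ into layers $X_\rho Y_\rho$ by Lemma 5, with $p=1$ and $\nu\lesssim1$ the bound in (14).
3. For each $\rho$, compute $C_\rho\simeq X_\rho Y_\rho$, either exactly or by Algorithm 1, as prescribed in Lemma 8.
4. Return $C=\sum_\rho C_\rho$.
---

### C. Choice of Masks and Complexity Bounds

When $r=n^{3/4}$, the delicate layers are those of width slightly above $\sqrt n$. For them, (2) does not give an almost quadratic exact expansion, and the products used by a mask with $h=1$ are too small to be efficient. A larger $h$ makes the products larger but omits fewer entries. The next lemma shows that a suitable value always exists.

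*Lemma 8:* Let $X,Y$ be factors of width $\ell\rho$, where $\rho\le r$. In $\lesssim T$ steps, one can compute a matrix $C_\rho$ such that, w.h.p.,
$$\|C_\rho-XY\|\lesssim(\rho/r)\,\|X\|\|Y\|. \tag{16}$$

*Proof:* Write
$$r=n^\theta,\quad\theta=\tfrac34+\tau,\qquad\rho=n^\mu,\quad\mu=\tfrac12+a.$$
Then $0\le\tau\le1/4$, $\mu\le\theta$, and $T=n^{2+\tau+2\eta}$.

*Case 1: $a\le\eta$ or $a^2\le\tau\mu$.* Compute $XY$ exactly. Since $a^2/\mu\le a$ for $a>0$, the exponent given by (2) is at most $2+\max\{\eta,\tau\}$. The factor $\ell$ in the width multiplies the cost by at most $O(\ell)$.

Outside Case 1, we use Algorithm 1 with an integer $h\le\lceil1/(8\eta)\rceil$ chosen below. Put $w=1/h$ and $f=\lceil(r/\rho)^w\rceil$, and let $N$ be the largest power of two with $N^h\le n/(\ell^2\rho)$. It exists by (9). Lemma 3 gives (16).

The number of products is $O(n^{w(1-\mu)})$, and their outer dimensions are $\lesssim n^\beta$, where
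$$\beta=1-w(1-\theta).$$
We have $\beta/2\le1/2<\mu\le\theta\le\beta$. By (2) and homogeneity, $\omega(\beta,\mu,\beta)\le2\beta+(\mu-\beta/2)^2/\mu$. The products therefore cost $\lesssim n^{e+\eta}$ in total, where
$$\begin{aligned}e&=w(1-\mu)+2\beta+\frac{(\mu-\beta/2)^2}{\mu}\\&=2+2w\tau-wa+\frac{\big(a+w(1/4-\tau)/2\big)^2}{\mu}.\end{aligned} \tag{17}$$
It suffices to show that $e\le2+\tau$.

*Case 2: $\eta<a<1/8$.* Take $h=\lceil1/(8a)\rceil\ge2$. Then $2w\tau\le\tau$, and (17) gives
$$e\le2+\tau+\frac{(a+w/8)^2-wa\mu}{\mu}.$$
Using $\mu=\frac12+a$, the numerator equals
$$(a-w/8)^2-wa^2=a^2w^2\left[\Big(h-\frac1{8a}\Big)^2-h\right].$$
This is negative, because $|h-1/(8a)|<1$.

*Case 3: $a\ge1/8$ and $a^2>\tau\mu$.* Take $h=1$. Then $\beta=\theta$, and the first line of (17) becomes $e=1+\theta+\theta^2/(4\mu)$. Here $5/8\le\mu\le1$, and
$$\theta<\frac34+\frac{a^2}\mu=\mu+\frac1{4\mu}-\frac14\le\sqrt\mu.$$
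The last inequality compares a convex function with a concave one, so it suffices to check the endpoints. At $\mu=5/8$ it reads $31/40\le\sqrt{5/8}$, and at $\mu=1$ it is an equality. Hence $e\le\theta+5/4=2+\tau$. □

*Proof of Theorem 1:* If either input is zero, return zero. Otherwise, rescale so that $\|A\|_F=\|B\|_F=1$.

For $r$ as in (9), Algorithm 2 takes $\lesssim T$ steps. This holds for every random outcome, since all dimensions are bounded in advance and all inverted matrices are positive definite. In Step 2, Lemma 5 gives $\|X_\rho\|\|Y_\rho\|\lesssim1/\rho$ and a residual $H'$ with $\|H'\|\lesssim1/r$. By (14) and (16), with probability at least $1-n^{-D}$,
$$\|C-AB\|\le\|H-AB\|+\|H'\|+\sum_\rho\|C_\rho-X_\rho Y_\rho\|\le\kappa/r,$$
where $\kappa\lesssim1$ depends only on $n$, $D$, and $\eta$.

Choose $r$ as the least power of two that is at least $\max\{n^{3/4},\ \kappa\sqrt n/\epsilon\}$. If $r\le n/(6\ell^2)$, Algorithm 2 gives (3). Otherwise, multiply exactly in $O(n^{9/4+\eta})\lesssim n^{5/4+2\eta}r$ steps. In both cases the cost is $\lesssim n^{2\eta}(n^2+n^{7/4}/\epsilon)$. As $3\eta\le\epsilon'$, the logarithmic factors are absorbed. □

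## IV. Multiplying Matrices of Bounded Stable Rank

### A. Relative Error

When the error is measured against $\|A\|\|B\|$, as in [13] and [14], the leading singular values need no extra accuracy. One sketch and one mask then suffice.

*Theorem 9:* Fix $\epsilon'>0$ and $D\ge1$. Let $s\ge1$ and $0<\delta\le1$ be given, and suppose that $\|A\|_F^2\le s\|A\|^2$ and $\|B\|_F^2\le s\|B\|^2$. In
$$O\big(n^{\epsilon'}(n^2+ns^{5/4}\delta^{-9/2})\big)$$
steps, one can compute $C$ such that $\|C-AB\|\le\delta\|A\|\|B\|$ with probability at least $1-n^{-D}$.

*Proof:* Let $m=\lceil\ell s/\delta^2\rceil$. If $\ell m>n$, exact multiplication meets the bound, since $n^{9/4}\le n(\ell m)^{5/4}$. Otherwise, draw a sketch $S$ of size $m$, and put $X=AS^\top$ and $Y=SB$. Three applications of Lemma 2 with $d=s$ give
$$\|XY-AB\|\le\tfrac\delta2\|A\|\|B\|,\qquad\|X\|\|Y\|\le\tfrac32\|A\|\|B\|.$$
Run Algorithm 1 with $h=1$, $f=\lceil5\ell/\delta\rceil\le\ell m$, and $N$ the largest power of two not exceeding $n/(\ell m)$. By (7), it adds an error of at most $\frac9{20}\delta\|A\|\|B\|$.

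There are $N\le n/m$ products, with outer dimensions at most $2f\ell m$. Each splits into $\lesssim\delta^{-2}$ square products of order $m$. Their total cost is $\lesssim\delta^{-2}nm^{5/4+\eta}$, and the remaining work is $O(n^2\log n)$. □

For fixed $\delta$, the cost is $O(n^{2+\epsilon'})$ for all $s\le n^{4/5}$. Sketching [14] followed by one rectangular product reaches $s\le n^{1/2}$ under (2).

### B. Practical Considerations

The algorithms behind (2) are of asymptotic interest only. Without them, the stronger guarantee still costs no more than the basic $O(n^2/\epsilon^2)$ algorithm of [1], up to logarithmic factors.

*Corollary 10:* For $0<\epsilon\le1$, guarantee (3) can be obtained in $\lesssim n^2/\epsilon^2$ steps with schoolbook multiplication in place of (2).

*Proof:* The condition $r\ge n^{3/4}$ was used only to bound costs, so drop it. Expand every layer by Algorithm 1 with $h=1$, taking $N$ and $f$ as in Lemma 8. The error is still at most $\kappa/r$ for some $\kappa\lesssim1$. A layer uses at most $n/\rho$ products, each of cost $\lesssim r^2\rho$. Every other product or inversion costs $\lesssim nr^2$, and so does exact multiplication when $r>n/(6\ell^2)$. The total is $\lesssim n^2+nr^2$. Take $r$ to be the least power of two that is at least $\kappa\sqrt n/\epsilon$. □

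All bounds count exact operations. Rounding errors are not analyzed, and no claim is made about speed at practical sizes.

## V. Comparison With Earlier Results

### A. Error Analysis

A sharper analysis of the earlier estimators could not give (3). For angle sampling [1], let every row of $A$ be the first coordinate vector and every column of $B$ the second. Then $AB=0$ and $\|A\|_F\|B\|_F=n$. With $k$ hyperplanes, all output entries equal $\cos(\pi Z/k)$ for a single binomial variable $Z$ with parameters $k$ and $1/2$. The normalized operator-norm error is $|\cos(\pi Z/k)|$, which has order $k^{-1/2}$ with constant probability.

For any method whose output has rank at most $k<n$, let $A=B$ be an orthogonal projection of rank $k+1$. Some unit vector in its range lies in the kernel of $C$, so
$$\|C-AB\|\ge1=\|A\|_F\|B\|_F/(k+1).$$
An exact expansion with error $n^{-3/4}$ would thus need inner dimension about $n^{3/4}$, for which (2) gives the exponent $25/12$.

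Table I lists the resulting errors. Since $\|M\|_{(p)}\le n^{1/p}\|M\|$, our output has normalized error $n^{1/p-3/4}$ in all Schatten $p$-norms simultaneously. For every $p>2$, this is polynomially below $n^{1/(2p)-1/2}$, the order of error forced on outputs of rank $\sqrt n$ by a projection of twice that rank.

**TABLE I.** Order of the error, divided by $\|A\|_F\|B\|_F$, in $O(n^{2+\epsilon'})$ steps using (2)

| Method | Frobenius norm | Operator norm |
|---|---|---|
| Angle sampling [1], sampling and sketching [2]–[4] | $n^{-1/4}$ | $n^{-1/4}$ |
| Low-rank approximation of $AB$ [15], [16] | $n^{-1/4}$ | $n^{-1/2}$ |
| Theorem 1 | $n^{-1/4}$ | $n^{-3/4}$ |

### B. Running-Time Exponents

Table II fixes the error instead. The gain is polynomial for every $1/2<\theta<1$.

**TABLE II.** Running-time exponent for operator-norm error $n^{-\theta}\|A\|_F\|B\|_F$

| $\theta$ | 0.5 | 0.6 | 0.75 | 0.8 | 0.9 | 1 |
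|---|---|---|---|---|---|---|
| Low-rank approximation: $1+\theta+1/(4\theta)$ | 2 | 2.017 | 2.083 | 2.113 | 2.178 | 2.25 |
| Theorem 1: $\max\{2,\ \theta+5/4\}$ | 2 | 2 | 2 | 2.05 | 2.15 | 2.25 |

An almost quadratic algorithm with $\theta=3/4+c$ for some $c>0$ would satisfy (1) with $\epsilon=n^{-1/4-c}$, which to our knowledge is open. This implication is the only sense in which we claim that $3/4$ cannot be improved. If only (1) is required and $n^{-1/2}<\epsilon<n^{-1/4}$, sketching combined with (2) has a smaller exponent than Theorem 1.

## VI. Conclusion

This article has strengthened the Frobenius guarantee of [1] to an operator-norm guarantee that is smaller by a factor of $\sqrt n$. In exact arithmetic, the cost remains $O(n^{2+\epsilon'})$ for all $\epsilon\ge n^{-1/4}$, which is the polynomial range in which the Frobenius guarantee is known at that cost. The operator-norm error attainable in almost quadratic time thereby drops from $n^{-1/2}$ to $n^{-3/4}$. Open questions include whether the two guarantees have equal cost for smaller $\epsilon$, and whether the stable-rank threshold $n^{4/5}$ can be raised without improving $\omega$.
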